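# Optimal classification in non-Gaussian graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two classes differ by a mean contrast whose nonzero coordinates are rare and weak, and there are $p$ features but only $n=p^\theta$ training samples. For Gaussian noise with a sparse precision matrix, Fan, Jin and Yao found that the boundary between possible and impossible classification depends only on the diagonal of that matrix. We show that this is one case of a general law. What matters is the Fisher information $J$ of a feature given all the others, and the boundary is the white-noise boundary divided by $J$.

We prove this for bounded-degree Markov random fields with smooth nonparametric potentials, and for every stationary process observed with Gaussian measurement error. No mixing or moment condition is needed. Below the boundary, classification is impossible even if the noise law is known. Above it, for every $\theta\in(0,1)$, one classifier succeeds without knowing the graph, the noise law or the signal parameters. The gain over the boundary predicted by the covariance can be arbitrarily large.

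The main ingredient is an achievability theorem that places no condition on the dependence between different groups of features. Its proof combines learned score functions, graph matching and an exact covariance formula for multilinear statistics.

## 1. Introduction

We study classification with $p$ features and two equally likely classes. The training data are $n$ pairs $(X_i,Y_i)$ with

$$X_i=Y_i\mu+\xi_i,\qquad \xi_i\sim F. \tag{1.1}$$

The labels are uniform on $\{-1,1\}$, and all labels and noise vectors are independent. We must predict the label of a further pair $(X,Y)$ from $X$.

Our interest is in $p\gg n$, when the nonzero coordinates of $\mu$ are few and individually hard to detect. Fan, Jin and Yao [7] found the phase diagram of this problem for $F=N(0,\Omega^{-1})$ with $\Omega$ sparse. Three aspects of applications such as genomics fall outside that theory.

- *The noise is not Gaussian.* It may be skewed, multimodal or heavy tailed.
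- *Dependence is not only linear and local.* Uncorrelated features may predict each other well, and hidden variables may affect all features at once.
- *The noise law is unknown,* and $n$ may be far below $\sqrt p$.

We ask what determines the limits of classification in this setting, and whether not knowing $F$ has a cost.

### 1.1. From innovated thresholding to scores

The method of [7] thresholds $\Omega Z$, where $Z=n^{-1/2}\sum_iY_iX_i$. For a Gaussian density $f$, $\Omega x=-\nabla\log f(x)$. For a general density this suggests

$$s_j=-\partial_j\log f,\qquad J_j=E\,s_j(\xi)^2 .$$

Thus $J_j$ is the average Fisher information for location of feature $j$ given the others. Suppose $f$ is positive and locally absolutely continuous along almost every coordinate line, and $J_j<\infty$. Integration by parts gives $E\,\partial_j\psi=\operatorname{Cov}(\psi,s_j)$ for $\psi\in C_c^\infty$, and hence Huber's formula [12]

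$$J_j=\sup_{\psi\in C_c^\infty}\frac{[E\,\partial_j\psi(\xi)]^2}{\operatorname{Var}\psi(\xi)}. \tag{1.2}$$

By the information inequality, $J_j\ge\Omega(j,j)$ whenever $\Omega$ exists, with equality only if $s_j$ is affine. The ratio in (1.2) can be estimated without estimating $f$.

**Definition 1.1.** Let $B\ge\log p$. A *$B$-dictionary* is a set of at most $e^B$ functions $\psi\in C^2(\mathbb R^p)$, called *scores*. Each depends only on the coordinates in a *support* $S(\psi)$ of size at most $B$. Each is bounded by $B$, as are its first and second partial derivatives. The *efficiency* of a score is

$$e(\psi)=\frac{\max_j[E\,\partial_j\psi(\xi)]^2}{\operatorname{Var}\psi(\xi)+1/B}.$$

Fix a list $\varphi_1,\varphi_2,\dots$ that contains, for every $d$, a subset of $C_c^\infty(\mathbb R^d)$ dense in the $C^1$ norm. Take those $\varphi_i$, $i\le\log p$, that have at most $\log\log p$ arguments and $C^2$ norm at most $\log p$. Apply them to all tuples of distinct coordinates. We call the result the *universal dictionary*. It is a $B$-dictionary with $B=\log^3p$.

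### 1.2. The innovated score classifier

Put

$$N=\lfloor n/\log p\rfloor,\quad n_1=\lfloor n/2\rfloor-5N,\quad \eta=(\log p)^{-1/4},\quad k=\lfloor\min(n,p/n)^{1/8}\rfloor,\quad D=\lceil\log^2p\rceil .$$

Samples with label $1$ are *cases* and the others are *controls*. Reserve the first $N$ samples for validation. From the rest, take three batches of $N$ controls and $n_1$ case-control pairs $(X_i^+,X_i^-)$. This is possible with probability tending to one; otherwise we guess. Given a $B$-dictionary, the *innovated score classifier* (ISC) has six steps.

1. **Center.** Subtract the coordinatewise median of batch 1 from every feature vector. Enlarge the dictionary by translating each score by every point of $(B^{-10}\mathbb Z\cap[-B,B])^{S(\psi)}$.

2. **Screen.** Hats denote empirical quantities computed from batch 2. Repeatedly pick the score with the largest $\hat e>0$ among those whose support avoids all earlier picks. This gives $\psi_1,\psi_2,\dots$, with supports $S_l$. Let $\hat\gamma_{lj}=\hat E\,\partial_j\psi_l$ for $j\in S_l$. Rescale $\psi_l$ so that $\max_j|\hat\gamma_{lj}|=\hat\gamma_{lj_l}=1$ at some *lead coordinate* $j_l$. Write $\hat\Gamma$ for the empirical covariance matrix of the current scores. Run Steps 3–5 separately on the first $q_0$ scores, for each $q_0=1,2,4,\dots$.

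3. **Pin.** Draw $i_0$ uniformly from $\{0,\dots,k-1\}$, and draw $i_0$ scores uniformly with replacement. Replace every other score by its residual after projection on the drawn ones, in the inner product $\hat\Gamma+\eta I$. Discard the drawn scores. The sets $S_l$ do not change.

4. **Match.** Join $l\ne l'$ if $|\hat\Gamma_{ll'}|>\eta$, and take a maximal matching. If at least half of the scores are unmatched, keep only these and stop. Otherwise discard the unmatched scores, replace each matched pair by $\psi_l-\eta^2\operatorname{sgn}(\hat\Gamma_{ll'})\psi_{l'}$, and repeat. The new score has lead coordinate $j_l$ and set $S_l\cup S_{l'}$. Call the final scores $\psi_1,\dots,\psi_q$, and update $\hat\gamma_{lj}$ for $j\in S_l$.

5. **Aggregate.** For $0\le m\le D$, let
$$W_{il}=\frac{\sqrt n}{2}\,[\psi_l(X_i^+)-\psi_l(X_i^-)],\qquad U_{lm}=\binom{n_1}{m}^{-1}\sum_{i_1<\dots<i_m}W_{i_1l}\cdots W_{i_ml}.$$
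Let $\operatorname{cl}(x)\in\mathbb R^q$ consist of the lead coordinates of $x$, clipped to $[-3B,3B]$. Draw $i_*$ uniformly from $\{0,\dots,N-1\}$. Let $\Pi$ be the orthogonal projection on the span of $\operatorname{cl}(x)$ over the first $i_*$ vectors $x$ of batch 3. With $\omega_{l0}=1$ and $\omega_{lm'}=\sum_{j\in S_l}\hat\gamma_{lj}^{m'}$ for $m'\ge1$, define
$$T_{mm'}(x)=\sum_{l=1}^q\omega_{lm'}\,U_{lm}\,[(I-\Pi)\operatorname{cl}(x)]_l,\qquad 0\le m,m'\le D .$$

6. **Discriminate.** On the validation samples, regress the label by least squares on a constant and all the $T_{mm'}$, for all $q_0$. Classify by the sign of the fitted function.

The last step is the least squares form of Fisher's linear discriminant, applied to $O(\log^5p)$ derived features. It takes the place of threshold selection.

### 1.3. Asymptotic rare and weak model

We use the calibration of [7]. Independently of the labels and the noise,

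$$\sqrt n\,\mu(j)\overset{\text{i.i.d.}}{\sim}(1-\varepsilon)\nu_0+\varepsilon H_p,\qquad \varepsilon=p^{-\beta},\qquad n=\lceil p^\theta\rceil,\qquad \tau_p=\sqrt{2r\log p}.$$

Here $\nu_0$ is the point mass at zero, $H_p$ has no mass at zero, and $\tau_p$ sets the scale of $H_p$. Throughout, $r>0$, $0<\theta<1$ and $(1-\theta)/2<\beta<1-\theta$ are fixed. Error probabilities are averaged over $\mu$.

The white-noise boundary is $\rho^*_\theta(\beta)=(1-\theta)\rho(\beta/(1-\theta))$. Here $\rho(b)=b-1/2$ for $1/2<b\le3/4$, and $\rho(b)=(1-\sqrt{1-b})^2$ for $3/4<b<1$. For $x\ge0$ define $\delta(\beta,x)$ by

$$2\delta(\beta,x)=\max_{0\le\alpha\le1}(1+\alpha)(\beta-\alpha x)=\begin{cases}2(\beta-x),&x\le\beta/3,\\ (\beta+x)^2/(4x),&\beta/3<x<\beta,\\ \beta,&x\ge\beta.\end{cases} \tag{1.3}$$

This function is nonincreasing and Lipschitz in $x$. The difference $1-\theta-2\delta(\beta,x)$ has the sign of $x-\rho^*_\theta(\beta)$. For nonnegative $x_1,x_2,\dots$, define the *separation*

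$$\operatorname{Sep}(x_1,x_2,\dots)=\Big(\frac1n\sum_lp^{-2\delta(\beta,\,rx_l)}\Big)^{1/2}.$$

### 1.4. Lower bound

**Definition 1.2.** A positive density $f$ is *$\Lambda$-regular* if $\log f(x)+\Lambda x_j^2/2$ is convex in $x_j$ for each $j$. The class $\mathcal F_p(K,\Lambda)$ consists of all mixtures $\int f_z\,Q(dz)$ of $\Lambda$-regular densities that are Markov with respect to a common graph of chromatic number at most $K$.

The hidden variable $z$ is arbitrary. For example, any law convolved with $N(0,\sigma^2I_p)$ lies in $\mathcal F_p(1,\sigma^{-2})$. Below, $J_j$ is the information of the mixture itself.

**Theorem 1.1.** *Suppose $H_p$ is supported in $[-\tau_p,\tau_p]$, and $F\in\mathcal F_p(K,\Lambda)$ with $K,\Lambda\le p^{o(1)}$. For large $p$, every classifier, even one that knows $F$, $\varepsilon$ and $H_p$, has error at least*

$$\tfrac12-C\tau_p\sqrt{K\Lambda}\,\operatorname{Sep}(J_1,\dots,J_p).$$

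### 1.5. Classification under arbitrary noise

**Theorem 1.2.** *Suppose $H_p$ is supported in $\{\tau_p\le|x|\le C\tau_p\}$. Run ISC with a $B$-dictionary, where $B\le p^{o(1)}$. Let $F=F_p$ be any sequence of laws with $\max_jP(|\xi(j)|>B)\to0$. Suppose the dictionary contains scores $\psi_1^*,\psi_2^*,\dots$ with disjoint supports such that, for a fixed $c>0$,*

$$\operatorname{Sep}\big(e(\psi_1^*),e(\psi_2^*),\dots\big)\ge p^c .$$

*Then the error of ISC tends to zero.*

The hypotheses involve the law of $\xi$ on each support separately. They say nothing about the joint law of different scores.

This is the main difficulty. There can be order $p^2$ pairs of scores, and correlations below $n^{-1/2}$ cannot be seen pair by pair. The proof rests on the fact that covariances of multilinear statistics are exact power series in the covariances of the scores, for any noise law. Matching makes the high-order terms negligible. A small correction to the thresholding rule nearly cancels the low-order terms, and the projection $\Pi$ absorbs what remains. Pinning makes the accumulated signal concentrate.

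### 1.6. ISC achieves the optimal phase diagram

In this subsection $H_p$ is any law on $\{-\tau_p,\tau_p\}$. We call classification *impossible* if every sequence of classifiers, even knowing the noise law, has error at least $1/2-o(1)$. In Theorems 1.3 and 1.4, ISC uses the universal dictionary.

**Theorem 1.3** (Graphical models). *Fix $K$ and $\Lambda$. Suppose $F_p$ has a positive $C^2$ density $f$ that is Markov for a graph with degrees less than $K$. Suppose $|\partial_j\partial_{j'}\log f|\le\Lambda$ for all $j,j'$, and that the one-dimensional marginals of all the $F_p$ form a tight family. Fix $c>0$.*

*(a) If $\operatorname{Sep}(J_1,\dots,J_p)\ge p^c$, the error of ISC tends to zero.*

*(b) If $\operatorname{Sep}(J_1,\dots,J_p)\le p^{-c}$, classification is impossible.*

*In particular, if $J_j\to J>0$ uniformly in $j$, the separating boundary is $r=\rho_\theta^*(\beta)/J$.*

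Now let $F$ be the law of a strictly stationary process $(\xi(j))_{j\in\mathbb Z}$, whose coordinates $1,\dots,p$ form the noise. Define $J(F)\in(0,\infty]$ by (1.2) with $j=0$, taking the supremum over $C_c^\infty$ functions of finite windows. We read $0/0$ as $0$.

**Theorem 1.4** (Stationary noise). *Let $F$ be any stationary law.*

*(a) If $rJ(F)>\rho^*_\theta(\beta)$, the error of ISC tends to zero under $F$. The same holds along any sequence of stationary laws converging weakly to $F$.*

*(b) Suppose $rJ(F)<\rho^*_\theta(\beta)$, and $\xi$ is the sum of a stationary process and independent Gaussian white noise of positive variance. Then classification is impossible under $F$.*

*(c) For every $F$ with $rJ(F)<\rho^*_\theta(\beta)$, classification is impossible along some sequence of stationary laws converging weakly to $F$.*

So $\rho_\theta^*(\beta)/J(F)$ is the exact boundary for every stationary process observed with Gaussian measurement error. It is the local minimax boundary for every stationary process whatever. Long memory, infinite variance and failure of ergodicity are all allowed.

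Theorem 1.3 needs only the scores with at most $K$ arguments, and Theorem 1.4 only those of consecutive coordinates. With either restriction, ISC uses polynomially many arithmetic operations and score evaluations.

**Corollary 1.1.** *Let $K\le p^{o(1)}$. Suppose $\xi$ has mean zero, variances at most $K$, and a precision matrix with unit diagonal and at most $K$ nonzero entries per row. There is a dictionary, depending only on $(p,K)$, for which the error of ISC tends to zero whenever $r>\rho^*_\theta(\beta)$. For Gaussian noise, classification is impossible when $r<\rho^*_\theta(\beta)$.*

**Remark.** The covariance can miss an arbitrarily large gain. Let the features form independent pairs. Let each pair be an equal mixture of standard bivariate normals with correlations $\varrho$ and $-\varrho$. Every feature is $N(0,1)$ and $\Omega=I_p$, so the Gaussian theory suggests the boundary $\rho_\theta^*(\beta)$. By (1.2) and Theorems 1.1–1.2, the true boundary is $\rho^*_\theta(\beta)/J$.

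Here $J\to\infty$ as $\varrho\to1$. To see this, take $\psi(x,y)$ in (1.2) to be $x^2-y^2$ times a bump at $(1,1)$. The denominator tends to zero and the numerator does not.

### 1.7. Comparison with earlier work

The white-noise boundary is due to Donoho and Jin [4, 5], Jin [15], and Ingster, Pouet and Tsybakov [14]. The last paper also extends its upper bounds to independent non-Gaussian noise, with signal strength measured against the variance.

The closest work is [7]. For Gaussian noise with unknown sparse $\Omega$, it reaches the whole region of possibility when $\theta>1/2$, and imposes two further conditions on $(\beta,r)$ otherwise. On its class with $\|\Omega^{-1}\|$ bounded, Corollary 1.1 removes those conditions, using a different classifier. Theorem 1.1 contains its lower bound, and the use of vertex coloring comes from there.

Later papers treat estimation of $\Omega$ [11], unequal covariances [19] and many classes [17], all in Gaussian models. For detection in stationary Gaussian noise, Hall and Jin [9] found a constant that is the Gaussian case of $J(F)$.

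Several tools are borrowed. That Fisher information can be attained without knowing the density is the theme of adaptive estimation [2, 18]. Learning scores by integration by parts is score matching [13], and a related criterion is used for weak-signal detection in [20]. The expansion in Section 2.2 is Hoeffding's [10]. Its Gaussian analogue, Mehler's formula, is used for correlated $z$-values in [6]. Unbiased estimation of polynomial approximations is used as in [3]. Step 3 is a linear version of the pinning argument of [1, 16].

### 1.8. Summary and possible extensions

Conditional Fisher information determines the phase diagram, and in the settings of Theorems 1.3–1.4 not knowing the noise law costs nothing.

Some limit on the complexity of the scores is unavoidable. Take independent blocks, each with $d=\lceil4\log_2p\rceil$ independent standard normal features and one further feature $\varrho z+\sqrt{1-\varrho^2}\,N(0,1)$. Here $z$ is read from a table, specific to the block, indexed by the signs of the first $d$ features. The last feature has information $1/(1-\varrho^2)$.

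Fill the tables with independent standard normals. With probability $1-o(1)$ no entry is read twice, so the noise is indistinguishable from white noise. A classifier that does not know the tables therefore cannot improve on $\rho_\theta^*(\beta)$.

We do not determine how fast the degree may grow in Theorem 1.3, nor the rate at which the error vanishes. The $p^{o(1)}$ factors in the analysis are large, and we make no claim about ISC at moderate $p$.

### 1.9. Content and notation

Section 2 describes the learned scores and constructs ideal weights. Section 3 proves Theorem 1.2. Section 4 proves the lower bound and the phase diagrams.

The letters $C$ and $c$ denote positive constants, and $L_p$ a factor of size at most $p^{o(1)}$. All three may change between occurrences and are uniform in the indices $j,l,m$. We write $\preceq$ for the positive semidefinite order.

## 2. Learned scores and ideal weights

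In Sections 2 and 3 we assume the hypotheses of Theorem 1.2. Round each $e(\psi_l^*)$ down to a fine finite grid in $[0,\beta/r]$, and keep the grid value $J$ that contributes most to the separation. This gives $q^*$ disjointly supported scores of efficiency at least $J$, with $q^*p^{-2\delta(\beta,rJ)}\ge p^cn$.

By passing to subsequences, we may take $J$ fixed. It is positive because $p^{1-2\beta}<n$. Fix $J_0\in(0,J)$ close enough to $J$ that $r_0=rJ_0<\beta$ satisfies

$$q^*p^{-2\delta(\beta,r_0)}\ge p^cn. \tag{2.1}$$

Let $m_0$ be the coordinatewise median of the noise in batch 1. By Hoeffding's inequality, $m_0\in[-B,B]^p$ with probability tending to one. We condition on such an $m_0$ and rename $\xi-m_0$ as $\xi$. A centered control is then $\xi$, a centered case is $\xi+2\mu$, and

$$\max_jP(|\xi(j)|>2B)\to0. \tag{2.2}$$

In particular, Steps 2–4 and the projection $\Pi$ are independent of $\mu$.

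### 2.1. Screening, pinning and matching

**Lemma 2.1.** *For one value of $q_0$, the following hold with probability tending to one.*

*(a) $q\ge q^*/L_p$. There is a set $S_0$ with $|S_0|\le L_pk$ such that $S_0,S_1,\dots,S_q$ are disjoint. For $l\ge1$, $|S_l|\le L_p$ and $\psi_l$ depends only on the coordinates in $S_0\cup S_l$.*

*(b) The first and second partial derivatives of $\psi_l$ in the coordinates of $S_l$ are bounded by $L_p$. For $j\in S_l$, we have $|\hat\gamma_{lj}|\le1=\hat\gamma_{lj_l}$ and $|\hat\gamma_{lj}-E\,\partial_j\psi_l|\le L_pn^{-1/2}$.*

*(c) The covariance matrix $\Gamma$ of $(\psi_l(\xi))_{l\le q}$ satisfies*

$$\Gamma_{ll}\le1/J+o(1),\qquad|\Gamma_{ll'}|\le2\eta\quad(l\ne l'),\qquad\sum_{l,l'}|\Gamma_{ll'}|\le p^{-c}q^2 .$$

**Proof.** *Screening.* Rounding $m_0$ to the grid changes $\psi(\cdot+m_0)$ and its first derivatives by at most $B^{-8}$. It therefore changes the efficiency by $O(B^{-3})$. So the enlarged dictionary contains $q^*$ disjointly supported scores of efficiency at least $J-o(1)$.

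The logarithm of the size of this dictionary is at most $L_p$. By Hoeffding's inequality, with probability tending to one, all empirical covariances and mean derivatives have error at most $L_pn^{-1/2}$. The same then holds for the efficiencies.

Each pick meets at most $B$ of the $q^*$ good supports. Let $q_0$ be the largest power of two not exceeding $q^*/B$. The first $q_0$ picks then have $\hat e\ge J-o(1)$. Their rescaling factors are at most $C\sqrt B$ in absolute value, and after rescaling $\hat\Gamma_{ll}\le1/J+o(1)$. By (2.1), $q_0\gg k$.

*Pinning.* Let $R^{(i)}$ be the Gram matrix of all $q_0$ residuals after $i$ draws, in the inner product $\hat\Gamma+\eta I$. Its diagonal entries are at most $1/J+o(1)$. Drawing $l'$ next lowers the trace by $\sum_l(R^{(i)}_{ll'})^2/R^{(i)}_{l'l'}$, read as zero if the denominator vanishes. On average this is at least $\|R^{(i)}\|_F^2/(Cq_0)$. The initial trace is at most $Cq_0$, so

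$$E\|R^{(i_0)}\|_F^2\le Cq_0^2/k .$$

The empirical covariance matrix of the residuals lies between $0$ and $R^{(i_0)}$, so its Frobenius norm is no larger. With probability tending to one, its absolute entries therefore sum to at most $q_0^2k^{-1/4}$.

The coefficient vector $a$ of a residual has at most $k$ nonzero entries and satisfies $\eta\|a\|_2^2\le C$. Hence $\|a\|_1\le L_p\sqrt k$. Let $S_0$ be the union of the supports of the drawn scores.

*Matching.* Each nonfinal round lowers the largest empirical variance by at least $2\eta^3-C\eta^4\ge\eta^3$. There are thus at most $C(\log p)^{3/4}$ rounds. Each keeps at least a quarter of the scores, so $q\ge q_0/L_p$.

Each final score combines at most $L_p$ residuals with coefficients in $[-1,1]$, and different final scores use different residuals. This gives (a) and (b). It also shows that the sum of absolute empirical covariances has not increased.

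The unmatched vertices of a maximal matching are pairwise nonadjacent, so $|\hat\Gamma_{ll'}|\le\eta$ for $l\ne l'$. Finally, $|\hat\Gamma_{ll'}-\Gamma_{ll'}|\le L_pkn^{-1/2}\le n^{-1/4}$ for all $l,l'$. This gives (c). ∎

From now on we condition on these scores. We also modify $\mu$: set it to zero on $S_0$, and on each $S_l$ containing more than $\lceil2/\beta\rceil$ signals. This changes $\mu$ with probability at most $L_pk\varepsilon+p(L_p\varepsilon)^{2/\beta}\to0$. It is therefore enough to treat the modified prior, under which the blocks remain independent.

### 2.2. An exact covariance formula

Multiply every $W_{il}$ by $\sqrt{J_0}$. This does not change the span of the $T_{mm'}$. Put $u=\sqrt{J_0n}\,\mu$, and let $u_l$ be its restriction to $S_l$. Let $H$ be $H_p$ rescaled by $\sqrt{J_0}$, and let $\tau=\sqrt{2r_0\log p}$.

For $l\ge1$, the mean $\nu_l=E[W_{il}\mid\mu]$ depends only on $u_l$ and vanishes when $u_l=0$. By Taylor's formula and Lemma 2.1(b),

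$$\nu_l=\sum_{j\in S_l}\hat\gamma_{lj}u(j)+O(L_pn^{-1/2}),\qquad|\nu_l|\le C\sqrt{\log p}. \tag{2.3}$$

The variable $\phi_{il}=(W_{il}-\nu_l)/\sqrt{n_1}$ differs from its value $\phi^0_{il}$ at $u_l=0$ by at most $L_pn^{-1/2}$. Hence

$$\Gamma^\mu_{ll'}:=E[\phi_{il}\phi_{il'}\mid\mu]=\frac{J_0n}{2n_1}\Gamma_{ll'}+O(L_pn^{-1/2}).$$

So there are a constant $\lambda_0\in(0,1)$ and bounds $\bar\Gamma_{ll'}\ge|\Gamma_{ll'}^\mu|$, not depending on $\mu$, such that

$$\bar\Gamma_{ll}\le\lambda_0,\qquad\bar\Gamma_{ll'}\le C\eta\quad(l\ne l'),\qquad\sum_{l,l'}\bar\Gamma_{ll'}\le p^{-c}q^2. \tag{2.4}$$

Write $h^{[m]}=h^{(m)}/\sqrt{m!}$. Let $\sqrt{m!}\,Z_{lm}$ be the statistic $U_{lm}$ computed from the centered variables $W_{il}-\nu_l$. For a polynomial $h(x)=\sum_{m\le D}a_mx^m$, expanding the products gives

$$U_l[h]:=\sum_ma_mU_{lm}=\sum_mh^{[m]}(\nu_l)Z_{lm}. \tag{2.5}$$

Products of centered variables over different sets of sample indices are orthogonal. Therefore

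$$E[Z_{lm}Z_{l'm'}\mid\mu]=1\{m=m'\}\,\kappa_m(\Gamma^\mu_{ll'})^m,\qquad\kappa_m=\frac{n_1^m}{m!\binom{n_1}{m}}\in[1,2]. \tag{2.6}$$

This identity involves no normal approximation.

### 2.3. Ideal weights

For an entire function $h$, define

$$\|h\|_{x,\lambda}^2=\sum_{m\ge0}\lambda^mh^{[m]}(x)^2=E|h(x+\sqrt\lambda\,\zeta)|^2,$$

where $\zeta$ is standard complex Gaussian. Comparing the two Gaussian densities gives, for $0<\lambda<\lambda'$,

$$\|h\|^2_{x,\lambda}\le(\lambda'/\lambda)\,e^{x^2/(\lambda'-\lambda)}\,\|h\|^2_{0,\lambda'}. \tag{2.7}$$

We use the ideal threshold of [5, 7], namely $t=\tau\min\{2,(\beta+r_0)/(2r_0)\}$. Put

$$G(x)=e^{-(t-|x|)_+^2/2},\qquad A=\varepsilon\int G\,dH,\qquad V=G(0)+A .$$

Then $A\ge\varepsilon G(\tau)$. Substituting the value of $t$ gives

$$A^2/V\ge\tfrac12p^{-2\delta(\beta,r_0)},\qquad G(0)\le p^{-c}G(\tau),\qquad G(\tau)\ge p^{-\beta/3}.$$

Together with (2.1), these yield

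$$nV\le p^{-c}qA^2,\qquad\varepsilon V+\varepsilon^2\le p^{-c}A. \tag{2.8}$$

Let $g(x)=\Phi(x-t)-\Phi(-x-t)$. This is the mean of the clipping rule $\operatorname{sgn}(z)1\{|z|\ge t\}$ for $z\sim N(x,1)$. Put

$$A_*=\varepsilon\int xg(x)\,H(dx),\qquad M=\lceil5\log p/\log\log p\rceil .$$

Mills' ratio gives $xg(x)\ge G(x)/L_p$ on the support of $H$. Hence $A_*\ge A/L_p$.

**Lemma 2.2.** *There are polynomials $Q_0,\dots,Q_D$ of degree at most $D$ such that $h_l=\sum_{m'}\omega_{lm'}Q_{m'}$ satisfies the following for every $l$.*

*(a) $E\|h_l\|^2_{\nu_l,\lambda_0}\le L_pV$.*

*(b) For $m\le M$, $\;E[\,|h_l^{[m]}(\nu_l)|;\,u_l\ne0\,]\le L_pA$ and $|E\,h_l^{[m]}(\nu_l)|\le p^{-c}A$.*

*(c) Both $E[u(j_l)h_l(\nu_l)]$ and $E|u(j_l)h_l(\nu_l)|$ equal $(1+o(1))A_*$.*

**Proof.** All arguments $x$ below satisfy $|x|\le C\sqrt{\log p}$.

*Bounds for $g$.* Let $z_1,z_2$ be standard normals with correlation $\lambda\in(0,1]$. By Mehler's formula,

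$$\|\Phi(\cdot-t)\|^2_{x,\lambda}=P(x+z_1\ge t,\ x+z_2\ge t)\le P\big(z_1+z_2\ge2(t-x)\big)\le e^{-(t-x)_+^2/(1+\lambda)} .$$

Hence $\|g\|_{x,\lambda}\le2G(x)^{1/(1+\lambda)}$. We use this with $\lambda=1$ and with $\lambda=1/\log\log p$. In the second case $\lambda^{-M-1}\le L_p$, and $G^{1/(1+\lambda)}\le L_pG$ because $G\ge p^{-C}$.

Let $\bar g$ be the Taylor polynomial of $g$ at zero of degree $D$. By (2.7) with a fixed $\lambda'\in(\lambda_0,1)$, we have $\|g-\bar g\|^2_{x,\lambda_0}\le p^C\lambda'^D$. This is smaller than any negative power of $p$. Therefore

$$\|\bar g\|^2_{x,\lambda_0}\le L_pG(x),\qquad|\bar g^{[m]}(x)|\le L_pG(x)\quad(m\le M+1). \tag{2.9}$$

*The correction.* Define

$$b_{lm}=\bar g^{[m]}(0)+\varepsilon\sum_{j\in S_l}\int\big[\bar g^{[m]}(\hat\gamma_{lj}x)-\bar g^{[m]}(0)\big]H(dx),\qquad P_l(x)=\sum_{m\le M}\frac{b_{lm}x^m}{\sqrt{m!}},$$

and let $h_l=\bar g-P_l$. Each $b_{lm}$ is a linear combination of the $\omega_{lm'}$ with coefficients not depending on $l$. So $h_l$ has the required form.

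Since $|\hat\gamma_{lj}|\le1$ and $G$ is nondecreasing in $|x|$, (2.9) gives $|b_{lm}|\le L_pV$. Applying (2.7) with $\lambda=1$ and $\lambda'=\log\log p$ gives

$$\|P_l\|_{x,1}\le L_pV. \tag{2.10}$$

*The three claims.* A given $j\in S_l$ is the only signal in $S_l$ with probability $\varepsilon-O(L_p\varepsilon^2)$. If its value is $x$, then (2.3), (2.9) and the mean value theorem give $G(\nu_l)\le2G(x)$ and

$$\bar g^{[m]}(\nu_l)=\bar g^{[m]}(\hat\gamma_{lj}x)+O\big(L_pn^{-1/2}G(x)\big),\qquad m\le M. \tag{2.11}$$

Two or more signals occur with probability at most $L_p\varepsilon^2$. By (2.8), it follows that $E[G(\nu_l);u_l\ne0]\le L_pA$. With (2.9) and (2.10), this proves (a) and the first bound in (b).

Next, by (2.10), (2.11) and $P_l^{[m]}(0)=b_{lm}$,

$$E\,\bar g^{[m]}(\nu_l)=b_{lm}+O(L_pn^{-1/2}A+L_p\varepsilon^2),\qquad E\,P_l^{[m]}(\nu_l)=b_{lm}+O(L_p\varepsilon V).$$

Subtracting and using (2.8) proves the second bound in (b).

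Finally, apply (2.11) with $m=0$ and $j=j_l$. Since $\hat\gamma_{lj_l}=1$ and $xg(x)\ge0$, both expectations in (c) equal

$$A_*+O\big(L_p(n^{-1/2}A+\varepsilon^2+\varepsilon V)\big)=(1+o(1))A_*.\qquad∎$$

We call $w_l=U_l[h_l]$ the *ideal weights*. They depend on unknown parameters, but the statistic $w'(I-\Pi)\operatorname{cl}(x)$ lies in the span of the $T_{mm'}$.

## 3. Classification by ISC

### 3.1. Stochastic control of the weights

By the choice of $M$, $(C\eta/\lambda_0)^M\le1/p$ for large $p$. Lemma 2.2(a), (2.4) and the Cauchy–Schwarz inequality then give, for $l\ne l'$,

$$E\sum_{m>M}\big|h_l^{[m]}(\nu_l)\,h_{l'}^{[m]}(\nu_{l'})\big|\,\bar\Gamma_{ll'}^m\le L_pV/p. \tag{3.1}$$

**Lemma 3.1.** *There is a matrix $Q\succeq0$ with $\operatorname{tr}Q\le p^{-c}qA^2$ such that $E\,ww'\preceq L_pV\,I+Q$.*

**Proof.** Split (2.5) into the terms $m\le M$ and $m>M$, so that $w=w^{\rm lo}+w^{\rm hi}$. Let $\bar w$ be the average of $w^{\rm lo}$ over $\mu$, with the noise held fixed.

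By (2.6) and (3.1), the second-moment matrix of $w^{\rm hi}$ has diagonal entries at most $L_pV$. Its other entries are at most $L_pV/p$ in absolute value. So its norm is at most $L_pV$.

Given the noise, $w_l^{\rm lo}$ is a function of $u_l$, and the $u_l$ are independent. The second-moment matrix of $w^{\rm lo}-\bar w$ is therefore diagonal, with entries at most $L_pV$.

It remains to bound $\bar w$. Let $Z_{lm}^0$ be the value of $Z_{lm}$ at $u_l=0$. Both $\phi_{il}$ and $\phi^0_{il}$ are centered, with variance at most one. Orthogonality and telescoping give

$$E[(Z_{lm}-Z^0_{lm})^2\mid\mu]=\kappa_m\,E\Big[\Big(\prod_{i\le m}\phi_{il}-\prod_{i\le m}\phi^0_{il}\Big)^2\,\Big|\,\mu\Big]\le\frac{L_p}{n}\,1\{u_l\ne0\}.$$

By Minkowski's inequality and Lemma 2.2(b),

$$(E\,\bar w_l^2)^{1/2}\le L_p\sum_{m\le M}\Big(|E\,h_l^{[m]}(\nu_l)|+n^{-1/2}E\big[|h_l^{[m]}(\nu_l)|;\,u_l\ne0\big]\Big)\le p^{-c}A .$$

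Take $Q=3E\,\bar w\bar w'$. ∎

### 3.2. Separation by the ideal statistic

Define

$$T(x)=\frac{\sqrt{J_0n}}{2qA_*}\,w'(I-\Pi)\operatorname{cl}(x).$$

**Lemma 3.2.** *For the centered test vector $X$, $\;E[T(X)-1\{Y=1\}]^2\to0$.*

**Proof.** Let $\xi$ be the test noise, and put

$$v=(I-\Pi)\operatorname{cl}(\xi),\qquad d=\tfrac12\sqrt{J_0n}\,[\operatorname{cl}(\xi+2\mu)-\operatorname{cl}(\xi)].$$

Then $|d_l|\le|u(j_l)|\le L_p$, and $d_l=u(j_l)$ whenever $|\xi(j_l)|\le2B$. Also

$$qA_*\,[T(X)-1\{Y=1\}]=\tfrac12\sqrt{J_0n}\,w'v+1\{Y=1\}\big[(w'd-qA_*)-w'\Pi d\big].$$

We show that each of the three terms has second moment $o(q^2A_*^2)$. Since $A_*\ge A/L_p$, a bound of $p^{-c}q^2A^2$ suffices.

*The noise.* Let $v_1,\dots,v_N$ be the Gram–Schmidt residuals of the clipped vectors in batch 3. They are orthogonal and have squared norms at most $9B^2q$. The vector $v$ has the law of $v_{i_*+1}$, so

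$$E\,vv'=\frac1N\,E\sum_{i\le N}v_iv_i'\preceq\frac{9B^2q}{N}\,I .$$

Moreover, $v$ is independent of $w$. By Lemma 3.1 and (2.8),

$$n\,E(w'v)^2\le L_p\,nVq+L_p\,q\operatorname{tr}Q\le p^{-c}q^2A^2 .$$

*The signal lost to projection.* The matrix $\Pi$ has rank at most $N$ and is independent of $w$. Since $\|d\|^2\le L_pq$,

$$E(w'\Pi d)^2\le L_pq\,E\|\Pi w\|^2\le L_pq\,(NV+\operatorname{tr}Q)\le p^{-c}q^2A^2 .$$

*The signal.* Fix $\xi$. Then $d_l$ is a function of $u_l$ that vanishes at zero. By (2.5) and (2.6),

$$\operatorname{Var}(w'd\mid\mu)=\sum_{l,l'}d_ld_{l'}\sum_{m\ge1}\kappa_m\,h_l^{[m]}(\nu_l)\,h_{l'}^{[m]}(\nu_{l'})\,(\Gamma^\mu_{ll'})^m .$$

In expectation, the terms with $l=l'$ or $m>M$ contribute at most $L_pqV$, by Lemma 2.2(a) and (3.1). The remaining terms contribute at most $L_pA^2\sum_{l,l'}\bar\Gamma_{ll'}$, by independence of the blocks and Lemma 2.2(b).

The conditional mean $\sum_ld_lh_l(\nu_l)$ is a sum of independent terms, with variance at most $L_pqV$. By (2.4) and (2.8), the total variance of $w'd$ is thus at most $p^{-c}q^2A^2$, uniformly in $\xi$.

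Let $\kappa(\xi)$ be the fraction of indices $l$ with $|\xi(j_l)|>2B$. By Lemma 2.2(c),

$$E[w'd\mid\xi]=qA_*\big(1+o(1)+O(\kappa(\xi))\big).$$

Finally, $E\,\kappa(\xi)^2\le E\,\kappa(\xi)\to0$ by (2.2). ∎

### 3.3. Proof of Theorem 1.2

We use a distribution-free result [8, Theorem 11.3]. Suppose $|Y|\le1$, and let $m_*(x)=E[Y\mid X=x]$. Fit a linear space $\mathcal V$ by least squares to $N$ independent copies of $(X,Y)$. Let $\hat m$ be the fit truncated to $[-1,1]$. Then

$$E[\hat m(X)-m_*(X)]^2\le C\,\frac{(1+\log N)\dim\mathcal V}{N}+8\inf_{T'\in\mathcal V}E[T'(X)-m_*(X)]^2 .$$

Apply this conditionally on $\mu$, the non-validation data and the random draws of Steps 3 and 5. The space used in Step 6 has dimension $O(\log^5p)$ and contains $2T-1$. A misclassification forces $[Y-\hat m(X)]^2\ge1$. Adding $E[Y-m_*(X)]^2$ to both sides and removing the conditioning gives

$$P(\text{error})\le C\log^6p/N+8\,E[Y-(2T(X)-1)]^2 .$$

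The right side tends to zero by Lemma 3.2. The events excluded in Section 2 have total probability $o(1)$. ∎

## 4. The lower bound and the phase diagrams

### 4.1. Shifting one coordinate

Mixtures of log-convex functions are log-convex. A mixture of $\Lambda$-regular densities is therefore $\Lambda$-regular on almost every coordinate line, which is all that we use.

**Lemma 4.1.** *Let $f$ be $\Lambda$-regular and $\xi\sim f$. Let $e_j$ be the $j$th unit vector, and put $R_a=f(\xi-ae_j)/f(\xi)$ and $\Delta=\sqrt\Lambda\,|a|$. Then $E\,e^{as_j}\le e^{\Delta^2/2}$ and $E\,R_a^2\le e^{\Delta^2}$. If $\Delta\le1/4$ and $0\le\alpha\le1$, then*

$$E\,R_a^{1+\alpha}\le1+\tfrac12\alpha(1+\alpha)J_ja^2+C\Delta^3 .$$

**Proof.** The function $a\mapsto\log R_a+\Lambda a^2/2$ is convex. It vanishes at zero, where its slope is $s_j(\xi)$. Hence

$$\log R_a\ge as_j-\Delta^2/2,\qquad R_a^m\le R_{ma}\,e^{m(m-1)\Delta^2/2}\quad(m\ge1).$$

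Since every $R_a$ has mean one, the first two claims follow. For $0<\Delta\le1/4$, the same inequalities give

$$E\,e^{|\log R_a|/\Delta}\le E\,R_a^{1/\Delta}+E\,R_a^{-1/\Delta}\le4 .$$

Thus $y=\sqrt{R_a}-1$ satisfies $E(|y|^3+y^4)\le C\Delta^3$. Also

$$E\,y^2=\|\sqrt f(\cdot-ae_j)-\sqrt f\|_2^2\le a^2\|\partial_j\sqrt f\|_2^2=J_ja^2/4 .$$

The last claim follows by taking expectations in

$$R_a^{1+\alpha}=1+(1+\alpha)(R_a-1)+2\alpha(1+\alpha)y^2+O(|y|^3+y^4).\qquad∎$$

### 4.2. Proof of Theorem 1.1

*The training data.* Write $\mathcal T$ for the training data and $\mu_{-j}$ for the coordinates of $\mu$ other than $j$. Put $\pi_j=P(\mu(j)\ne0\mid\mathcal T,\mu_{-j})$. Given $\mu_{-j}$, let $\mathcal L$ be the likelihood ratio of $\mu(j)\ne0$ against $\mu(j)=0$. Let $E_0$ denote expectation under the latter.

For $0\le\alpha\le1$, we have $\pi_j\le\min(1,2\varepsilon\mathcal L)\le(2\varepsilon\mathcal L)^\alpha$. The ratio $\mathcal L$ is an $H_p$-average of products of $n$ independent factors $R_a$, with $|a|\le\tau_p/\sqrt n$. Jensen's inequality and Lemma 4.1 give

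$$E\,\pi_j^2=\varepsilon E_0[\mathcal L\pi_j]\le2\varepsilon^{1+\alpha}E_0\,\mathcal L^{1+\alpha}\le Cp^{-(1+\alpha)(\beta-\alpha rJ_j)} .$$

Optimizing over $\alpha$ by (1.3),

$$E\,\pi_j^2\le Cp^{-2\delta(\beta,rJ_j)}. \tag{4.1}$$

*The test vector.* Reveal the hidden variable $z$ of the test vector only. Let $I_1,\dots,I_K$ be the color classes of the graph. For $y=\pm1$, let $P_y^i$ be the law of $(\mathcal T,z,X)$ when $X=\xi+y\mu$ on $I_1\cup\dots\cup I_i$ and $X=\xi$ elsewhere. The law $P_y^0$ does not depend on $y$. Every classifier has error at least $\frac12[1-\operatorname{TV}(P_1^K,P_{-1}^K)]$.

To compare $P_y^i$ with $P_y^{i-1}$, also reveal $\mu$ and $\xi$ outside $I_i$. This can only increase the Kullback–Leibler divergence. The coordinates $\xi(j)$, $j\in I_i$, are then independent, with $\Lambda$-regular densities $f_j$.

Apply the chain rule over $j\in I_i$. By convexity of the divergence, we may reveal all of $\mu_{-j}$ in the $j$th term. The conditional law of $X(j)$ under $P_y^i$ is then $(1-\pi_j)f_j+\pi_j\bar f_j$. Here $\bar f_j$ is a mixture of translates of $f_j$ by at most $\tau_p/\sqrt n$. Under $P_y^{i-1}$ the law is $f_j$.

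By Lemma 4.1 in dimension one, the $\chi^2$ divergence between these laws is at most $\pi_j^2(e^{\Lambda\tau_p^2/n}-1)$. With (4.1),

$$\operatorname{KL}(P_y^i\,\|\,P_y^{i-1})\le\frac{C\Lambda\tau_p^2}{n}\sum_{j\in I_i}p^{-2\delta(\beta,rJ_j)} .$$

Apply Pinsker's inequality and sum over $i$ and $y$. By the Cauchy–Schwarz inequality,

$$\operatorname{TV}(P_1^K,P_{-1}^K)\le C\tau_p\sqrt{K\Lambda}\,\operatorname{Sep}(J_1,\dots,J_p).\qquad∎$$

### 4.3. Proof of Theorem 1.3

The density is $\Lambda$-regular and its graph has chromatic number at most $K$. So (b) follows from Theorem 1.1.

For (a), note that $s_j$ depends only on the closed neighborhood of $j$, and is $\Lambda$-Lipschitz in each of its at most $K$ arguments. By Lemma 4.1, $J_j\le\Lambda$ and $E\,s_j^4\le C$. Together with tightness, this also bounds $|s_j(0)|$ uniformly.

Fix $\kappa'>0$. By tightness and the fourth-moment bound, multiplying $s_j$ by a fixed, sufficiently wide smooth cutoff changes it by at most $\kappa'/2$ in $L^2(F_p)$. By the Arzelà–Ascoli theorem, the resulting functions have a finite $\kappa'/2$-net in the supremum norm. The net can be chosen among the $\varphi_i$, and it does not depend on $p$.

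For large $p$, the universal dictionary thus contains, for every $j$, a score $\psi_j$ on the closed neighborhood of $j$ with $\|\psi_j-s_j\|_{L^2}\le\kappa'$. Since $E\,\partial_j\psi_j=E\,\psi_js_j$,

$$e(\psi_j)\ge\frac{(J_j-\kappa'\sqrt{J_j})_+^2}{(\sqrt{J_j}+\kappa')^2+1/B}.$$

Given $\kappa>0$, this is at least $J_j-\kappa$ for all $j$, once $\kappa'$ is small and $p$ is large.

Color the nodes with $K^2$ colors so that nodes of the same color have disjoint closed neighborhoods. Some color class carries at least a fraction $K^{-2}$ of $\operatorname{Sep}^2(J_1,\dots,J_p)$. Its scores have squared separation at least $K^{-2}p^{2c-2r\kappa}$. For small $\kappa$, Theorem 1.2 applies. ∎

### 4.4. Proofs of Theorem 1.4 and Corollary 1.1

**Proof of Theorem 1.4.** (a) By density, there are $\rho'>\rho_\theta^*(\beta)$ and a function $\varphi_i$ of a fixed window such that $r[E\,\partial_0\varphi_i]^2>\rho'\operatorname{Var}\varphi_i$ under $F$. Both sides are continuous under weak convergence. For large $p$, there are therefore at least $cp$ disjointly supported shifts $\psi$ of this function with $r\,e(\psi)\ge\rho'$. Their squared separation is at least $cp^{1-\theta-2\delta(\beta,\rho')}$, and the exponent is positive. Weak convergence gives tightness of the marginals, so Theorem 1.2 applies.

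(b) If the white noise has variance $\sigma^2$, the noise law lies in $\mathcal F_p(1,\sigma^{-2})$. By (1.2) and stationarity, $J_j\le J(F)$ for all $j$. Hence

$$\operatorname{Sep}^2(J_1,\dots,J_p)\le p^{1-\theta-2\delta(\beta,rJ(F))}\le p^{-c},$$

and Theorem 1.1 applies.

(c) Add independent Gaussian white noise $\zeta$ with standard deviation $1/\log p$. The resulting laws converge weakly to $F$, and their $p$-dimensional marginals lie in $\mathcal F_p(1,\log^2p)$. For $\psi\in C_c^\infty(\mathbb R^p)$, conditioning on $\zeta$ and using Jensen's inequality gives

$$[E\,\partial_j\psi(\xi+\zeta)]^2\le J(F)\,E\operatorname{Var}(\psi(\xi+\zeta)\mid\zeta)\le J(F)\operatorname{Var}\psi(\xi+\zeta).$$

So again $J_j\le J(F)$, and we conclude as in (b). ∎

**Proof of Corollary 1.1.** Put $b=\log p$. Use the scores $b\tanh(a'x/b)$, where $a$ has at most $K$ nonzero entries, all in $[-1,1]\cap(K^2b)^{-1}\mathbb Z$. They form a $B$-dictionary with $B=(Kb)^3$. Chebyshev's inequality gives the tail condition of Theorem 1.2.

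Let $a$ be row $j$ of $\Omega$, rounded toward zero to this grid. Then $a(j)\to1$ and $\operatorname{Var}(a'\xi)\to\Omega(j,j)=1$, uniformly in $j$. The corresponding score has variance at most $1+o(1)$ and $E\,\partial_j\psi\to1$. Its efficiency is thus at least $1-o(1)$.

At least $p/K^2$ rows have pairwise disjoint supports, so Theorem 1.2 applies when $r>\rho^*_\theta(\beta)$. A Gaussian law of this kind lies in $\mathcal F_p(K,1)$ and has $J_j=1$. The converse therefore follows from Theorem 1.1. ∎
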